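# A Sharp Total Variation Threshold for Hill's Prediction Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hill's prediction model places each new observation uniformly in a uniformly chosen interval between the current observations. The resulting sequence is known to be asymptotically exchangeable in the sense of convergence in distribution. We determine exactly how far this holds in total variation. The $k$ observations following time $m$ become indistinguishable from the exchangeable limit if and only if $k$ is of smaller order than $m^{6/11}(\log m)^{5/22}$. The two laws become singular if and only if $k$ is of larger order.

## 1 Introduction

A posterior distribution can be obtained without a prior, by completing the observed sample with draws from a sequence of predictive distributions; see Fong et al. (2023). The usual justification is that the simulated values eventually behave like an exchangeable sequence, whose de Finetti measure then serves as the posterior. It is natural to ask how many simulated values can be examined together before the resemblance breaks down.

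Bissiri, Holmes and Walker (2026) base this construction on the rule of Hill (1968). Their Theorem 1 says that the sequence is asymptotically exchangeable. That is, for each fixed $k$, the block $X_{m+1:m+k}$ converges in distribution to the first $k$ terms of an exchangeable sequence. They prove weak convergence of the predictive distributions and apply Lemma 8.2 of Aldous (1985), which gives neither the limit nor a rate. General conditions for such weak convergence appear in Battiston and Cappello (2025) and Leisen et al. (2025). Dreassi et al. (2026), whose examples include Hill's rule, warn that an asymptotically exchangeable sequence can remain far from exchangeable, and they consider total variation as a stronger requirement.

Total variation convergence of the predictive distributions themselves is studied by Berti et al. (2013) and, for kernel rules, by Hilbert et al. (2026). That route is closed for Hill's model. Its predictive distributions have densities, while their limit is built from the singular random distributions of Dubins and Freedman (1967).

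We show that blocks nevertheless converge in total variation, even when their length grows, and we find the critical length, including its logarithmic factor. It is of larger order than $\sqrt m$, the length at which two members of the block start to fall in the same interval.

Section 2 constructs Hill's sequence and its limit on a common tree. Section 3 states the theorem and proves the upper bound. Section 4 gives a test which attains the matching lower bound, and Section 5 contains an illustration.

## 2 The framework

Fix distinct data $x_1,\dots,x_n\in(0,1)$, with $n\ge1$, and put $X_i=x_i$ for $i\le n$. The points $X_{1:m}$ divide $(0,1)$ into $m+1$ *gaps*. Under Hill's model a gap is selected uniformly and $X_{m+1}$ is uniform on it. Positive constants $c,C$ may change from line to line and depend at most on $n$.

Call the $n+1$ initial gaps *roots*. Cut each root at a uniform point into two children, and continue independently in each child. The intervals so obtained are the *cells*, and $|v|$ is the length of the cell $v$. The squared lengths at depth $d$ have expected sum at most $(2/3)^d$, so the cells shrink uniformly, almost surely.

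Independently of the cuts, give the roots Dirichlet$(1,\dots,1)$ masses. Each cell $v$ passes an independent uniform fraction $V_v$ of its mass to its left child and the rest to its right child. Given the cuts and masses, draw independent infinite descending paths, indexed by $i>n$, each visiting a cell with probability equal to its mass.

Let $Z_i$ be the point to which path $i$ shrinks, and let $P_\infty$ be its conditional law. Then $(Z_i)$ is exchangeable, and $P_\infty$ is a Dirichlet weighted sum of independent Dubins–Freedman distributions. Path $i$ *takes* the first of its cells that no earlier path has taken. Let $X_i$ be the cut point of that cell.

The following proposition restates the known description of random binary search trees through their limit; see Devroye (1998) and Evans et al. (2012).

**Proposition 1.** *The sequence $(X_i)$ follows Hill's model. Its empirical and predictive distributions converge weakly to $P_\infty$, almost surely.*

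*Proof.* Condition on the cells taken up to time $m$ and on their cuts. The maximal untaken cells are the gaps. By conjugacy, the root masses are Dirichlet, with parameters the numbers of gaps in the roots. Independently, each taken cell has a beta fraction $V_v$, with parameters the numbers of gaps in its two children. Hence the $m+1$ gap masses are Dirichlet$(1,\dots,1)$. The next path therefore enters each gap with probability $1/(m+1)$, and the cut of that gap is still uniform.

The depth of the cell taken by path $i$ tends to infinity, so $X_i-Z_i\to0$. This gives convergence of the empirical distributions. The predictive distribution function is within $1/(m+1)$ of the empirical one. ∎

Given $m$ and $k$, we call paths $n+1,\dots,m$ *early paths* and paths $m+1,\dots,m+k$ *block paths*. Let $j_v$ be the number of block paths through $v$. Let $a_v$ be the number of early paths which take $v$ or one of its descendants.

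Suppose $a_v=a\ge1$. Then $j$ specified block paths through $v$ all enter one child, and that child has early count $t<a$, with probability

$$2\binom{a-1}{t}\int_0^1u^{t+j}(1-u)^{a-1-t}\,du=\begin{cases}\dfrac{2(t+1)}{a(a+1)},&j=1,\\[2mm] \dfrac{2(t+1)(t+2)}{a(a+1)(a+2)},&j=2.\end{cases}\tag{1}$$

The early count of the left child is uniform on $\{0,\dots,a-1\}$, so the taken cells of a root form a random binary search tree. We use the classical fact (Devroye, 1991) that in such a tree with $N$ nodes, the expected number of nodes whose subtree has $a$ nodes is

$$\frac{2(N+1)}{(a+1)(a+2)},\qquad 1\le a<N.\tag{2}$$

## 3 The critical block length

Let $\delta_m(k)\in[0,1]$ be the total variation distance between the laws of $X_{m+1:m+k}$ and $Z_{m+1:m+k}$. The second law does not depend on $m$. Put

$$k_m=m^{6/11}(\log m)^{5/22}.$$

**Theorem 1.**

*(i) For all $m>n$ and $k\ge1$,*
$$\delta_m(k)\le C\,(k/k_m)^{11/10}.$$

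*(ii) For every sequence $k=k(m)$, as $m\to\infty$,*
$$\delta_m(k)\to0\iff k/k_m\to0,\qquad\qquad \delta_m(k)\to1\iff k/k_m\to\infty.$$

The upper bound rests on five lemmas. Four concern blocks of length one or two, and the fifth breaks a long block into such pieces.

### 3.1 Blocks of length one and two

In this subsection there are no data and the only root is $(0,1)$. Let $Q_{a,j}$ be the law of $X_{a+1:a+j}$ and $Q_{\infty,j}$ that of $Z_{1:j}$. For $j=1$, denote their densities by $p_a$ and $p_\infty$.

**Lemma 1.** *The density $p_\infty$ is the arcsine density $\pi^{-1}\{x(1-x)\}^{-1/2}$. For every $a\ge0$, we have $p_a\le Cp_\infty$, the law $p_a$ is below $p_\infty$ in convex order, and*
$$|p_a(x)-p_\infty(x)|\le C(a+1)^{-5/8}\{x(1-x)\}^{-8/11}.$$

*Proof.* Mapping $(0,1)$ affinely onto one of its children, chosen by a fair coin, acts on densities by
$$Ap(x)=\frac12\int_x^1\frac{p(u)}u\,du+\frac12\int_0^x\frac{p(u)}{1-u}\,du.$$
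This operator and its arcsine fixed point appear in Diaconis and Freedman (1999).

For $0\le z\le1$, let $\beta_z$ be the beta$(1-z/2,1-z/2)$ density. Differentiation shows that $\beta_z-zA\beta_z$ is constant, and integration shows that the constant is $1-z$. Thus $A\beta_1=\beta_1$, and $p_\infty=\beta_1$ because the cells shrink. For $z<1$, iteration gives
$$\sum_{d\ge0}z^d(A^d1-p_\infty)(x)=\frac{\beta_z(x)-\beta_1(x)}{1-z}.$$
The right side extends analytically to $|z|<2$. Cauchy's estimate on $|z|=16/11$ yields
$$|A^d1-p_\infty|(x)\le C(11/16)^d\{x(1-x)\}^{-8/11}.$$

Let $D$ be the depth of the cell taken by path $a+1$. By left–right symmetry and independence of the cuts, $p_a=\mathrm E A^D1$. Solving the recursion given by (1),
$$\mathrm Ez^D=\prod_{i=0}^{a-1}\frac{i+2z}{i+2}.$$
At $z=11/16$ this is at most $C(a+1)^{-5/8}$, which proves the last claim.

Finally, $1\le(\pi/2)p_\infty$. The uniform law is below the arcsine law in convex order, since the means agree and the arcsine density is the larger one exactly outside a central interval. Both comparisons are preserved by $A$. ∎

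We describe a sorted pair by its density on the triangle $0<x<y<1$, and write
$$\ell=y-x,\qquad g=x(1-y),\qquad \rho=\ell/\sqrt g.$$
Mapping the pair into the left child acts on densities by
$$K_0f(x,y)=\int_y^1u^{-2}f(x/u,y/u)\,du.$$
Let $K_1$ be the mirror image of $K_0$ and let $K=(K_0+K_1)/2$.

For $\psi\ge0$, put $H\psi(r)=\int_r^\infty\psi(s)\,ds/s$. The substitution $s=\ell/\sqrt{x(u-y)}$ gives $K_0\{\psi(\rho)/g\}=2H\psi(\rho)/x$. Averaging with the mirror image,

$$K\left\{\frac{\psi(\rho)}g\right\}=(1-\ell)\,\frac{H\psi(\rho)}g\le\frac{H\psi(\rho)}g.\tag{3}$$

In particular, $e_\theta=\rho^{-\theta}/g$ satisfies $Ke_\theta\le e_\theta/\theta$ for $\theta>0$.

Let $f_\infty$ be the density of the sorted pair under $Q_{\infty,2}$. Two paths separate at the root with probability $1/3$. Given this event, the density is
$$\sigma_\infty(x,y)=\int_x^y\frac{du}{\pi^2\sqrt{x(u-x)(y-u)(1-y)}}=\frac1{\pi\sqrt g}.$$
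Consequently

$$f_\infty=\tfrac13\sigma_\infty+\tfrac23Kf_\infty=\tfrac13\sum_{d\ge0}(2/3)^dK^d\sigma_\infty.\tag{4}$$

Set $h=\ell^{-2/3}g^{-1/2}$ and $f_*=(g\ell)^{-8/11}$.

**Lemma 2.** *Under $f_\infty$, the distance $\ell$ has distribution function $t^{1/3}$ on $(0,1)$. Moreover, $ch\le f_\infty\le Cf_*$.*

*Proof.* Under $\sigma_\infty$ the distance is uniform, and $K$ multiplies it by an independent uniform variable. So (4) gives $\mathrm E\ell^s=1/(1+3s)$ for $s\ge0$, which is the first claim. The upper bound follows from (3) and (4), since $\sigma_\infty\le e_{8/11}\le f_*$ and $8/11>2/3$.

For the lower bound, iterate the $K_0$ term in the first equality of (4). The operator $\sum_{j\ge1}3^{-j}K_0^j$ multiplies the pair by $u$ with weight $\frac13u^{-1/3}du$. Hence

$$f_\infty(x,y)\ge\frac19\int_y^1u^{-7/3}(\sigma_\infty+K_1f_\infty)(x/u,y/u)\,du.\tag{5}$$

By symmetry, assume $x\le1-y$.

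Suppose first that $\ell>x/2$, so that $y<3\ell$. If $y\ge1/2$, then $f_\infty\ge\sigma_\infty/3\ge ch$. If $y<1/2$, the $\sigma_\infty$ term of (5), integrated over $(y,2y)$, is at least $cx^{-1/2}y^{-5/6}\ge ch$.

Now suppose that $\ell\le x/2$, so that $1-y\ge2/5$. The other term of (5) equals
$$\frac19\int_y^1\!\int_0^xu^{-4/3}(u-s)^{-2}f_\infty\Big(\frac{x-s}{u-s},\frac{y-s}{u-s}\Big)\,ds\,du.$$
Take the two arguments $(x_0,y_0)$ of $f_\infty$ as new variables, and let $\ell_0=y_0-x_0$. Then $u-s=\ell/\ell_0$ and $(u-s)^{-2}ds\,du=\ell_0^{-1}dx_0\,dy_0$. Every pair with $\ell_0>\ell/x$ belongs to the range of integration and has $u\le2x$. By the first claim,
$$f_\infty(x,y)\ge cx^{-4/3}\int_{\ell/x}^1t^{-5/3}dt\ge c(x\ell)^{-2/3}\ge ch.\qquad∎$$

Define $\|f\|^2=\int f^2/h$, the integral being over the triangle.

**Lemma 3.** *For $d\ge0$, we have $\|K^df_*\|\le C(6/5)^d(d+1)^{-1/4}$.*

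*Proof.* Let $\psi(r)=r^{-5/6}\min(r,1/r)^{1/100}$ and $F=\psi(\rho)/g$. If $\gamma_d$ is the gamma density with shape $d\ge1$ and rate $5/6$, then
$$r^{5/6}H^d\psi(r)=(6/5)^d\int_r^\infty\gamma_d\{\log(s/r)\}\,s^{5/6}\psi(s)\,\frac{ds}s.$$
Since $\gamma_d\le Cd^{-1/2}$, inequality (3) gives $K^dF\le C(6/5)^d(d+1)^{-1/2}e_{5/6}$. This also holds for $d=0$.

By the Cauchy–Schwarz inequality, $(K^df_*)^2\le K^d(f_*^2/F)\,K^dF$. Writing $W=e_{5/6}/h=\ell^{-1/6}g^{-1/12}$ and $K^*$ for the adjoint of $K$, we get

$$\|K^df_*\|^2\le C(6/5)^d(d+1)^{-1/2}\int\frac{f_*^2}F\,(K^*)^dW.\tag{6}$$

We claim that $(K^*)^dW\le C(6/5)^dW$. For any function $b\ge0$,
$$K^*(\ell^{-1/6}b)=\tfrac65\,\ell^{-1/6}\widetilde Kb,$$
where $\widetilde K$ is the Markov operator $K^*$ with the contraction factor $U$ given the density $\frac56u^{-1/6}$. A left step sends $x$ to $Ux$ and sends $1-y$ to a value of at least $1-U$. A right step is symmetric. Since now $\mathrm EU^{-1/12}=10/9$,
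$$\widetilde Kg^{-1/12}\le C\{x^{-1/12}+(1-y)^{-1/12}\},\qquad \widetilde Kx^{-1/12}\le\tfrac59x^{-1/12}+C,$$
and likewise for $1-y$. Iterating gives $\widetilde K^dg^{-1/12}\le Cg^{-1/12}$, which proves the claim.

Lastly,
$$f_*^2W/F\le g^{-21/22-1/200}\,\ell^{-26/33-1/100}.$$
Both exponents exceed $-1$, so this function is integrable. The lemma follows from (6). ∎

For $s\ge1$ put
$$\omega(s)=s^{-6/5}\{\log(1+s)\}^{-1/2},$$
and write $\chi^2(P,Q)=\int(dP/dQ-1)^2\,dQ$.

**Lemma 4.** *For $j=1,2$ and $a\ge0$, we have $Q_{a,j}\le CQ_{\infty,j}$ and $\chi^2(Q_{a,j},Q_{\infty,j})\le C\omega(a+1)$.*

*Proof.* For $j=1$, Lemma 1 gives the domination and the stronger bound $\chi^2\le C(a+1)^{-5/4}$.

Let $j=2$. The two orders of the pair are equally likely. Denote by $f_a^\pm$ the densities of the sorted pair given the order. Then $f_0^+=1/(1-x)$ and $f_0^-=1/y$, and both are at most $h$.

Let $\sigma_t$ be the density of the sorted pair when there are $t\ge1$ early paths and the block paths separate at the root. It does not depend on the order, and
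$$\sigma_t(x,y)=\mathrm E\int_x^yp_{t_1}\Big(\frac xu\Big)\,p_{t_2}\Big(\frac{y-u}{1-u}\Big)\frac{du}{u(1-u)}.$$
Here $t_1+t_2=t-1$, with probabilities proportional to $(t_1+1)(t_2+1)$. Thus $\mathrm E(t_i+1)^{-5/8}\le Ct^{-5/8}$, and Lemma 1 gives

$$\sigma_t\le C\sigma_\infty,\qquad|\sigma_t-\sigma_\infty|\le Ct^{-5/8}g^{-8/11}\int_x^y\{(u-x)(y-u)\}^{-8/11}du\le Ct^{-5/8}f_*.\tag{7}$$

Follow the two block paths until they separate or reach a cell with early count zero. Let $q_a(d,t)$ be the probability that this procedure visits a common cell with depth $d$ and early count $t$. Given the counts, the directions are fair and the cuts uniform, all independently. Hence

$$f_a^\pm=\sum_{d\ge0}K^d\Big\{q_a(d,0)f_0^\pm+\frac13\sum_{t=1}^aq_a(d,t)\,\sigma_t\Big\}.\tag{8}$$

The same formula gives $f_\infty$ when $f_0^\pm$ and $\sigma_t$ are replaced by $f_\infty$ and $\sigma_\infty$. By (7) and Lemma 2, $f_a^\pm\le Cf_\infty$. Subtracting the two formulas and using Lemma 3,

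$$\|f_a^\pm-f_\infty\|\le C\sum_{t=0}^a(t+1)^{-5/8}\sum_{d\ge0}q_a(d,t)(6/5)^d(d+1)^{-1/4}.\tag{9}$$

Let $G_{a,t}(z)=\sum_dq_a(d,t)z^d$. Then $G_{a,a}=1$, and the recursion given by (1) has the solution

$$G_{a,t}(z)=\frac{(t+1)(t+2)}{(a+1)(a+2)}\,\frac{2z}a\prod_{i=t+1}^{a-1}\Big(1+\frac{2z}i\Big),\qquad t<a.\tag{10}$$

For $t<a$ this gives $G_{a,t}(1)=2/(a+2)$ and $G_{a,t}(6/5)\asymp a^{-3/5}(t+1)^{-2/5}$.

Take $a\ge2$, the other cases being covered by the domination. Since $5/8+2/5>1$, the terms of (9) with $d\ge\frac1{10}\log a$ contribute at most $Ca^{-3/5}(\log a)^{-1/4}$. In the remaining terms $(6/5)^d\le a^{1/50}$, so they contribute at most $Ca^{1/50-5/8}$, which is of smaller order. As $f_\infty\ge ch$, squaring gives the bound on $\chi^2$. ∎

### 3.2 Blocks of any length

We return to the model with data. Assume $k\le m$ and put $\lambda=m/k$.

A cell is *crowded* if $j_v\ge3$. It is *terminal* if $j_v\in\{1,2\}$ and it is either a root or a child of a crowded cell. Almost surely, each block path passes through exactly one terminal cell. Let $B$ be the event that some crowded cell has $a_v=0$.

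Let $\mathcal G$ record the roots of the early and block paths, the cuts of the crowded cells, and the directions these paths follow at crowded cells. It determines $B$, the terminal cells and their counts. Outside $B$, every crowded cell is taken by an early path. Nothing inside a terminal cell has been revealed, so we have the following property.

**(P)** *Given $\mathcal G$, and outside $B$, the block observations in different terminal cells are independent. Rescaled to $(0,1)$, those in $v$ have law $Q_{a_v,j_v}$ for the $X$ block and law $Q_{\infty,j_v}$ for the $Z$ block.*

**Lemma 5.** *We have $\mathrm P(B)\le k/\lambda^2$. For each integer $0\le a\le\lambda-1$,*

$$\mathrm E\big[\mathbf 1_{B^c}\,\#\{v\text{ terminal}:a_v=a\}\big]\le Ck\,\frac{a+1}{\lambda^2}\log\frac{e\lambda}{a+1}.\tag{11}$$

*Furthermore,*

$$\mathrm E\Big[\mathbf 1_{B^c}\sum_{v\text{ terminal}}\omega(a_v+1)\Big]\le Ck\,\omega(\lambda).\tag{12}$$

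*Proof.* Condition on the cells taken by time $m$, so that the gap masses are Dirichlet$(1,\dots,1)$. The event $B$ requires three block paths in one gap. Hence
$$\mathrm P(B)\le\binom k3\frac6{(m+2)(m+3)}\le k/\lambda^2.$$

Let $v$ be a child of $u$, with $a_v=a$ and $a_u=b>a$. These cells consist of $a+1$ and $b+1$ gaps. Union bounds over single paths and over triples, with the Dirichlet moments, give
$$\mathrm P(j_v\ge1,\ j_u\ge3\mid\text{taken cells})\le C\,\frac{a+1}\lambda\min(1,b/\lambda)^2.$$

A given root has early count $b$ with probability $\binom{m-1-b}{n-1}/\binom mn\le n/m$. With (2), this shows that the expected number of cells with early count $b\ge1$ is at most $Cm/b^2$. Each child of such a cell has count $a$ with probability $1/b$. The left side of (11) is therefore at most
$$C\,\frac{a+1}\lambda\Big\{\frac1m+\sum_{b>a}\frac m{b^3}\min(1,b/\lambda)^2\Big\},$$
where $1/m$ accounts for terminal roots. This gives (11).

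For (12), sum (11) using $\omega(s)\le C(\lambda/s)^{3/2}\omega(\lambda)$ for $1\le s\le\lambda$. There are at most $k$ other terminal cells, and each contributes at most $\omega(\lambda)$. ∎

*Proof of Theorem 1, upper bounds.* The affinity $\int\sqrt{dP\,dQ}$ of two laws is jointly concave and is multiplicative over products. It is at least $1-\chi^2(P,Q)/2$, and it is at least $C^{-1/2}$ when $P\le CQ$. By Lemma 4, the affinity of $Q_{a,j}$ and $Q_{\infty,j}$ is thus at least $\exp\{-C\omega(a+1)\}$.

By (P), Jensen's inequality and Lemma 5, the affinity $\alpha$ of the two block laws satisfies
$$\alpha\ge\exp\{-Ck\omega(\lambda)\}-k/\lambda^2.$$
Also $\delta_m(k)\le\sqrt{1-\alpha^2}$. If $k\le k_m$, then $k\omega(\lambda)\le C(k/k_m)^{11/5}$ and (i) follows. If $k>k_m$, then (i) is trivial.

Along any subsequence on which $k/k_m$ is bounded, $k\omega(\lambda)$ is bounded and $k/\lambda^2\to0$. So $\limsup\delta_m(k)<1$ along it. Therefore $\delta_m(k)\to1$ forces $k/k_m\to\infty$. ∎

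## 4 A test for long blocks

It remains to distinguish the two blocks when $k$ is at least of order $k_m$. A test cannot use the cells, which are not observed. We use instead the ratio of a spacing to the span of its neighbors, and weight the very small ratios.

Write $\mathrm E_a$ and $\mathrm E_\infty$ for expectation over the distance $\ell$ under $Q_{a,2}$ and $Q_{\infty,2}$. For a constant $M$, put
$$r_\pm=\lambda^{-72/25}e^{\pm M\sqrt{\log\lambda}},\qquad\varphi_1(r)=\int_{r_-}^{r_+}s^{-1/6}(1-r/s)_+\frac{ds}s.$$
The function $\varphi_1$ is convex, vanishes for $r\ge r_+$, and is at most $6\max(r,r_-)^{-1/6}$. Define
$$\Delta(a,\kappa)=\mathrm E_\infty\varphi_1(\kappa\ell)-\mathrm E_a\varphi_1(\kappa\ell).$$
The next proof uses a change of measure along a path, a standard device for binary search trees (Chauvin et al., 2005).

**Lemma 6.** *We have $\Delta(a,\kappa)\ge0$ for all $a\ge0$ and $\kappa>0$. There is an absolute choice of $M$ with the following property. For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that, for all large $\lambda$,*
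$$\Delta(a,\kappa)\ge c_\varepsilon\lambda^{-3/5}\quad\text{whenever }\ \varepsilon\lambda\le a\le\lambda/\varepsilon\ \text{ and }\ \varepsilon\le\kappa\le1.$$

*Proof.* We compare the terms of (8) with their counterparts for $f_\infty$. Under $\sigma_t$, given the cut and $(t_1,t_2)$, the distance is an affine function of two independent variables with densities $p_{t_1}$ and $p_{t_2}$. By the convex order in Lemma 1, the terms with $t\ge1$ make a nonnegative contribution to $\Delta$.

Under $f_0^\pm$ the distance is a product of two independent uniform variables. Let
$$J(s)=\mathrm E_\infty(1-\ell/s)_+-\mathrm E_0(1-\ell/s)_+.$$
By Lemma 2, $J(s)=0$ for $s\ge1$, while
$$J(s)=\tfrac34\,s\big(s^{-2/3}-1+\tfrac23\log s\big)>0,\qquad0<s<1.$$
Let $\Theta_d$ be a product of $d$ independent uniform variables. Then
$$\Delta(a,\kappa)\ge\sum_dq_a(d,0)\,\mathrm E\int_{r_-}^{r_+}s^{-1/6}J\Big(\frac s{\kappa\Theta_d}\Big)\frac{ds}s\ge0.$$
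Restricting the integral to $(\kappa\Theta_d/4,\kappa\Theta_d/2)$ gives, for $\kappa\le1$,
$$\Delta(a,\kappa)\ge c\,G_{a,0}(6/5)\;\widetilde{\mathrm P}(4r_-\le\kappa\Theta\le r_+).$$
Here $\widetilde{\mathrm P}$ is the law of a pair $(D,\Theta)$ with weights proportional to $q_a(d,0)\,\theta^{-1/6}\,\mathrm P(\Theta_d\in d\theta)$.

By (10), $D-1$ is a sum of independent Bernoulli variables with means $12/(5i+12)$, for $1\le i<a$. Given $D$, the variable $-\log\Theta$ is a sum of $D$ independent exponential variables with mean $6/5$. So $-\log\Theta$ has mean $\frac{72}{25}\log a+O(1)$ and variance $O(\log a)$, with absolute constants.

For $M$ large enough, Chebyshev's inequality makes the displayed probability at least $1/2$ in the stated range, once $\lambda$ is large. Since $G_{a,0}(6/5)\asymp a^{-3/5}$, the lemma follows. ∎

Let $Y_1<\dots<Y_k$ be the ordered block. Let $\mathcal I$ be the set of $i\in\{2,\dots,k-2\}$ for which $Y_{i-1}$ and $Y_{i+2}$ lie in the same root, and put
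$$R_i=\frac{Y_{i+1}-Y_i}{Y_{i+2}-Y_{i-1}},\qquad i\in\mathcal I.$$

The following objects are defined from the $Z$ block. They are $\mathcal G$ measurable, and outside $B$ they have the same meaning for the $X$ block.

- $w_i$ is the smallest cell containing $Y_{i-1}$ and $Y_{i+2}$.
- $v_i$ is a terminal cell which contains $Y_i$ or $Y_{i+1}$ and is the nearest terminal cell to the cut of $w_i$ on its side. One exists because the cut falls in one of the three spacings. If there are two, take the left one.
- $\tau_i=|v_i|/|w_i|$.
- $\mathcal C$ is the set of $i\in\mathcal I$ for which $Y_i$ and $Y_{i+1}$ share a terminal cell, which is then $v_i$.

**Lemma 7.** *We have $\mathrm E\sum_{i\in\mathcal I}\tau_i^{-4/9}\le Ck$. Also $\mathrm P(\#\mathcal C\ge k/10)\to1$ as $k\to\infty$.*

*Proof.* In a cell of length one with $j$ block paths, let $b_j$ be the expected length, raised to the power $-4/9$, of the leftmost terminal cell. Set $b_1=b_2=1$. The number of paths going left is uniform on $\{0,\dots,j\}$, and $\int_0^1u^{-4/9}du=9/5$.

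For $j\ge3$, the steps which keep all paths together give a geometric series with ratio $18/\{5(j+1)\}<1$. Hence $b_j$ is finite and
$$b_j=\frac9{5(j+1)}\Big(2b_j+\sum_{i=1}^{j-1}b_i\Big)=\frac9{5j-13}\sum_{i=1}^{j-1}b_i.$$
The partial sums are therefore $O(j^{9/5})$, and $b_j\le Cj^{4/5}$.

In a root with $k'$ block paths, consider the cells both of whose children contain block paths. At such a cell the number going left is uniform on $\{1,\dots,j_v-1\}$. So these cells form a random binary search tree with $k'-1$ nodes, one for each spacing. Each is $w_i$ for at most three indices $i$. By (2), the root contributes at most
$$C\sum_{j<k'}k'j^{-2}j^{4/5}+Ck'^{4/5}\le Ck'$$
to the expectation. This proves the first claim.

The same tree can be generated by cutting the spacings in uniformly random order. A spacing cut after both its neighbors belongs to $\mathcal C$. In disjoint triples of consecutive spacings, this happens to the middle one independently with probability $1/3$. There are at least $k/3-n-1$ such triples, so the second claim follows from the law of large numbers. ∎

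*Proof of Theorem 1, lower bounds.* By passing to subsequences, it is enough to prove two statements: $k/k_m\to\infty$ implies $\delta_m(k)\to1$, and $\liminf k/k_m>0$ implies $\liminf\delta_m(k)>0$. Since $\delta_m(k)$ is nondecreasing in $k$, we may assume $k\le k_m\log m$. Then $k=\lambda^{6/5+o(1)}$. Put
$$s_m=k^{1/2}(\log\lambda)^{1/4},\qquad\eta_m=k\lambda^{-3/5}/s_m\asymp(k/k_m)^{11/10}.$$

*The statistic.* Let $r_0=\lambda^{-14/5}$, which exceeds $r_+$ for large $m$. Let $\varphi_2$ be the multiple of $\mathbf 1_{[0,r_0]}$ for which $\varphi=\varphi_1-\varphi_2$ satisfies

$$\int_0^{r_0}\varphi(r)\,r^{-2/3}dr=0.\tag{13}$$

The bound on $\varphi_1$ gives $\varphi_2\le Cr_+^{1/6}r_0^{-1/3}$, and

$$\int\varphi_1^2\,r^{-2/3}dr\le C\sqrt{\log\lambda},\qquad\int\varphi_2^2\,r^{-2/3}dr\le C(r_+/r_0)^{1/3}\le C\lambda^{-1/40}.\tag{14}$$

Our statistic is
$$T=s_m^{-1}\sum_{i\in\mathcal I}\varphi(R_i).$$
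It depends only on the block and the data. Write $T_X$ and $T_Z$ for its values on the two blocks.

*Reduction to terminal pairs.* Let $\mathcal C'=\{i\in\mathcal C:\tau_i\ge r_0\}$ outside $B$, and let $\mathcal C'$ be empty on $B$.

If $i\in\mathcal I\setminus\mathcal C$, then outside $B$ we have $R_i\ge\tau_i\xi_i$. Here $\xi_i$ is the smallest distance from a block point in $v_i$ to an endpoint of $v_i$, divided by $|v_i|$. By (P) and Lemma 1, $\mathrm P(\xi_i\le t\mid\mathcal G)\le Ct^{4/9}$ for both blocks.

By Lemmas 5 and 7, the probability that some $i\notin\mathcal C'$ contributes to $T$ is thus at most
$$k/\lambda^2+Ckr_0^{4/9}.$$
This tends to zero, since $56/45>6/5$. We may therefore restrict the sum to $\mathcal C'$.

*The fluctuations.* For $i\in\mathcal C'$, condition on $\mathcal G$ and on the block points outside $v_i$. Then $R_i=\kappa_i\ell$, where
$$\kappa_i=\frac{|v_i|}{Y_{i+2}-Y_{i-1}}\in[\tau_i,1]$$
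is fixed and $\ell$ is the distance of the rescaled pair. Let $\mu_i$ be the resulting conditional mean of $\varphi(R_i)$.

The variable $\varphi(R_i)-\mu_i$ depends only on $\mathcal G$ and on the points in $v_i$ and its two neighboring terminal cells. So, given $\mathcal G$, two such variables are orthogonal unless their cells are neighbors. By Lemma 2, the domination in Lemma 4, and (14), each has conditional second moment at most $C\tau_i^{-1/3}\sqrt{\log\lambda}$. By Lemma 7,
$$N=s_m^{-1}\sum_{i\in\mathcal C'}\{\varphi(R_i)-\mu_i\}$$
satisfies $\mathrm EN=0$ and $\mathrm EN^2\le C$, for both blocks.

*The means.* For the $Z$ block, $R_i$ has conditional density proportional to $r^{-2/3}$ on $(0,\kappa_i)$, and $\kappa_i\ge r_0$. Hence $\mu_i=0$ by (13).

For the $X$ block it follows that $\mu_i=-\Delta(a_{v_i},\kappa_i)+\zeta_i$, where $\zeta_i=(\mathrm E_\infty-\mathrm E_{a_{v_i}})\varphi_2(\kappa_i\ell)$. The Cauchy–Schwarz inequality, Lemma 4 and (14) give
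$$|\zeta_i|\le C\lambda^{-1/80}\,\omega(a_{v_i}+1)^{1/2}\,\tau_i^{-1/6}.$$
A second application, with (12) and Lemma 7, gives
$$s_m^{-1}\,\mathrm E\sum_{i\in\mathcal C'}|\zeta_i|\le C\lambda^{-1/80}\eta_m\to0.$$
We have shown that

$$T_Z=N_Z+o_{\mathrm P}(1),\qquad T_X=N_X-S+o_{\mathrm P}(1),\qquad S=s_m^{-1}\sum_{i\in\mathcal C'}\Delta(a_{v_i},\kappa_i)\ge0.\tag{15}$$

*The size of $S$.* Fix $\varepsilon<1/100$. At most $\varepsilon k$ terminal cells have $a_v>\lambda/\varepsilon$, since their early counts sum to at most $m$. By (11), for large $m$ the expected number with $a_v<\varepsilon\lambda$, counted outside $B$, is at most $C\varepsilon k$. By Lemma 7, the expected number of indices with $\tau_i<\varepsilon$ is at most $C\varepsilon^{4/9}k$.

Markov's inequality and the second part of Lemma 7 now show that, with probability at least $1-C\varepsilon^{4/9}-o(1)$, the lower bound of Lemma 6 applies to at least $k/20$ indices in $\mathcal C'$. Thus

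$$\mathrm P(S\ge c_\varepsilon\eta_m/20)\ge1-C\varepsilon^{4/9}-o(1).\tag{16}$$

*Conclusion.* If $\eta_m\to\infty$, then (15) and (16), with $\varepsilon$ arbitrarily small, give
$$\mathrm P(T_Z\le-\sqrt{\eta_m})\to0,\qquad\mathrm P(T_X\le-\sqrt{\eta_m})\to1.$$
So $\delta_m(k)\to1$.

Suppose only that $\liminf\eta_m>0$. By (16), $\mathrm E\min(S,1)\ge c_0$ for some $c_0>0$ and all large $m$. Let $\Psi(t)=\max\{-L,\min(t,L)\}$. This function is nondecreasing and Lipschitz, and $|\Psi(t)-t|\le t^2/L$. By (15),
$$\mathrm E\Psi(T_Z)\ge-C/L-o(1),$$
$$\mathrm E\Psi(T_X)\le\mathrm E\Psi\{N_X-\min(S,1)\}+o(1)\le-c_0+C/L+o(1).$$
For a large fixed $L$, the two expectations eventually differ by at least $c_0/2$. Hence $\liminf\delta_m(k)\ge c_0/(4L)>0$. ∎

The theorem also settles what happens for the whole future.

**Corollary 1.** *For every $m\ge n$, the law of $X_{m+1:\infty}$ is singular with respect to every exchangeable law on $[0,1]^\infty$.*

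*Proof.* Its distance from the law of $(Z_i)$ is nonincreasing in $m$, since $(Z_i)$ is stationary. The distance tends to one by Theorem 1, so it always equals one.

Given any exchangeable law, decompose its de Finetti measure relative to the law of $P_\infty$. The absolutely continuous part gives a measure dominated by the law of $(Z_i)$, and hence singular to the law of $X_{m+1:\infty}$. The singular part is distinguished from $X_{m+1:\infty}$ by the limit of the empirical distributions, using Proposition 1. ∎

## 5 Illustration

Consider two points in a single gap, rescaled to unit length. Their mean distance is $1/4$ both under Hill's rule and under the exchangeable limit. However, the distance is below $t$ with probability $t(1-\log t)$ in the first case and $t^{1/3}$ in the second. At $t=10^{-6}$ these are about $1.5\times10^{-5}$ and $10^{-2}$. This shortage of very close pairs is what the test detects.

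The expected number of block pairs sharing a gap at time $m$ is $k(k-1)/(m+2)$. For $k=\lfloor m^{0.54}\rfloor$ it tends to infinity, and yet no test based on the block has asymptotic power above its level. For $k=\lfloor m^{0.55}\rfloor$ there is a test whose two error probabilities both tend to zero.

## 6 Discussion

For Hill's model, asymptotic exchangeability holds uniformly over all events that involve $o(k_m)$ consecutive observations after time $m$, and this range cannot be enlarged. The constants do not depend on the positions of the data. The critical length solves $k\,\omega(m/k)\asymp1$: the block splits into about $k$ local comparisons, each with about $m/k$ early observations, and Lemma 4 bounds the information in each.

Theorem 1 compares a finite block with the limit that defines the posterior. It does not determine when a finite block ceases to be close to some other exchangeable law. We have also not treated the multivariate copula models of Bissiri et al. (2026).
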